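# The diffusion information exponent of an arbitrary data distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoiser trained by online stochastic gradient descent (SGD) needs about $d^{k^*-1}$ samples to find a non-Gaussian direction planted in $d$-dimensional Gaussian noise, where the integer $k^*$ is the diffusion information exponent. This theory does not apply to data without planted directions. We define a real-valued exponent $k^*$ for any sub-Gaussian distribution, through the fluctuations of its random one-dimensional projections. When $k^*\ge2$, we prove that $d^{k^*-1}$ is the threshold at which a single-unit denoiser starts to learn. Below it, the trained weight is indistinguishable from a random vector in total variation. At it, SGD lowers the loss. It follows that statistics of order $m$ cost at least about $d^{m/2-1}$ samples for any such data with concentrated norm. We then study a hidden Markov tree, a classical model of wavelet coefficients whose first non-Gaussian cumulant is the fourth. Its exponent takes every value in $(2,3)$, and SGD recovers a hidden basis vector at the predicted sample complexity.

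## 1 Introduction

Neural networks tend to exploit the mean and covariance of their inputs before higher-order correlations (Ingrosso & Goldt, 2022; Refinetti et al., 2023). Bardone, Merger & Goldt (2026) observed this *distributional simplicity bias* in diffusion models and analysed it in a solvable setting. Building on Ben Arous et al. (2021), they showed that a single-unit denoiser finds a planted direction after about $d^{k^*-1}$ steps. Here $k^*$ is the order of the first statistic that reveals the direction. A fourth cumulant thus costs $d^3$ samples, although, as they point out, networks trained on images leave the Gaussian regime much sooner.

Subsequent analyses keep the planted structure. Wang (2026) compares learners for a hidden non-Gaussian component. Ricci, Merger & Goldt (2026) show that a power-law covariance speeds up the recovery of a planted Fourier mode. Barzilai & Shamir (2026) prove lower bounds for unmodified SGD on general architectures, for targets that depend on few directions. These arguments follow the overlap of the weights with a hidden subspace. Images have extensively many dependent non-Gaussian directions, and no small set of overlaps describes them.

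Does an arbitrary distribution have an information exponent? We show that it does. Our **main theoretical results** are as follows.

1. We define a real exponent $k^*$ from the one-dimensional projections of the data. It reduces to the known integer for a planted direction (Section 3.1).
2. We prove matching bounds showing that learning starts at $d^{k^*-1}$ samples, for every sub-Gaussian distribution with $k^*\ge2$ (Section 3.2).
3. We deduce a simplicity bias that requires no model of the data (Section 3.3).
4. We prove that SGD recovers a hidden feature of a hidden Markov tree at sample complexity $d^{k^*-1}$, for a continuum of non-integer exponents (Section 3.4).

The lower bound follows the whole law of the weight. One SGD step distorts the uniform measure by an amount that the projections control, while the Gaussian noise of the forward process gives that step a spectral gap. The step size cancels when the two are compared.

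Concentration of random projections goes back to Sudakov (1978) and Diaconis & Freedman (1984). Variance arguments against gradient methods appear in Shalev-Shwartz et al. (2017) and Abbe & Sandon (2020), where the variance is over a family of targets and the gradients are perturbed. We consider one distribution and the exact SGD iteration.

## 2 Setup for the analysis

### 2.1 Denoising diffusion

Fix a diffusion time $t>0$ and let $\Delta_t=1-e^{-2t}$. A clean input $x_0\in\mathbb R^d$ is noised to
$$x=e^{-t}x_0+\sqrt{\Delta_t}\,z,\qquad z\sim\mathcal N(0,I_d).$$
A score model $\mathcal S$ has denoising loss $\frac12\mathbb E\|\mathcal S(x)+z/\sqrt{\Delta_t}\|^2$. We take $d\to\infty$, and constants $c,C$ never depend on $d$.

### 2.2 Input distribution

**Assumption 2.1.** The input is sub-Gaussian: $\mathbb E\exp((u\cdot x_0)^2/C)\le2$ for all unit vectors $u$.

Two examples will be useful. In the *spiked model*, $x_0$ is standard Gaussian orthogonally to a unit vector $v$. Its component along $v$ is independent, with a fixed non-Gaussian law.

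The *tree model* is a simple version of the wavelet models of Crouse et al. (1998) and Wainwright et al. (2001). Take a complete binary tree with $d$ leaves and give its root a uniform sign. Each child independently copies its parent's sign with probability $q$, and otherwise draws a fresh uniform sign. Let $\epsilon_i$ be the sign of leaf $i$, and set
$$x_0=\sum_{i=1}^d\sqrt{1+b\epsilon_i}\;\xi_i\,u_i .$$
Here $0<b\le1$, the $\xi_i$ are independent standard Gaussians, and $(u_i)$ is an unknown orthonormal basis. We write $q=2^{-\gamma/2}$.

These inputs have identity covariance and vanishing odd moments. The law of each coefficient $u_i\cdot x_0$ does not depend on $q$. For $q=0$ the coefficients are independent.

### 2.3 Denoiser and learning algorithm

We use the denoiser of Bardone, Merger & Goldt (2026), $\mathcal S^w(x)=-x-\sigma(w\cdot x)w$ with $\|w\|=1$. By Stein's lemma its loss is, up to a constant,
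$$\mathcal L(w)=\mathbb E\,\ell(w\cdot x),\qquad \ell(y)=\tfrac12\sigma(y)^2+y\sigma(y)-\sigma'(y).$$
Let $F=-\ell'$, and let $\mu$ be the uniform measure on the sphere. Projected online SGD starts from $w_0\sim\mu$ and uses a fresh noised sample $x^\tau$ at each step:
$$w_{\tau+1}=T^{\eta_\tau}_{x^\tau}w_\tau,\qquad T^\eta_xw=\frac{w+\eta F(y)(x-yw)}{N},\qquad y=w\cdot x. \tag{1}$$
The normalisation is $N^2=1+\eta^2F(y)^2(\|x\|^2-y^2)$.

**Assumption 2.2.** The activation is smooth, $|\sigma|\le C$, and $(1+|y|)|\sigma^{(j)}(y)|\le C_j$ for $j\ge1$. Moreover $|F|\ge c$ on some fixed interval $I$.

Then $F$ and all its derivatives are bounded. Examples are $\pm\tanh$ and $\pm\operatorname{erf}$. The activation may depend on $d$ if the constants do not. Both assumptions hold throughout.

## 3 Theoretical analysis

### 3.1 Random projections define the exponent

**Definition 3.1.** Let $\pi_w$ be the density of $w\cdot x$. The *diffusion information exponent* of the data is
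$$k^*=\lim_{d\to\infty}\frac{\log(1/\mathcal V)}{\log d},\qquad \mathcal V=\int_{\mathbb R}\operatorname{Var}_{w\sim\mu}\big(\pi_w(y)\big)\,dy .$$

If the limit does not exist, our results apply along subsequences. The definition involves neither latent variables nor the activation.

**Proposition 3.2.**

1. In the spiked model, $k^*$ is the order of the first non-Gaussian moment of $v\cdot x_0$.
2. In the tree model with $0<\gamma<1/2$, we have $k^*=2+2\gamma$.
3. In the tree model with $q=0$, we have $k^*=3$.

Part 1 recovers the exponent of Bardone, Merger & Goldt for activations whose corresponding Hermite coefficient is non-zero. The proof is in Appendix A.5.

### 3.2 The exponent determines when learning starts

We always have $\operatorname{Var}_\mu\mathcal L\le d^{-k^*+o(1)}$ (Lemma A.2). Call $\sigma$ *sensitive* to the data if equality holds. This replaces the condition that a Hermite coefficient be non-zero.

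**Theorem 3.3 (Positive result).** Let $2\le k^*<\infty$ and $\varepsilon>0$, and let $\sigma$ be sensitive. Run (1) with step size $\eta=d^{-k^*/2-\varepsilon}$. There are a time $n=d^{k^*-1+\varepsilon+o(1)}$, a level $L_d$ and a constant $c>0$ such that, for large $d$,
$$\mathbb P\big(\mathcal L(w_n)\le L_d\big)\ge\mathbb P\big(\mathcal L(w_0)\le L_d\big)+c .$$
Every activation can be made sensitive by a data-dependent perturbation that tends to zero with all its derivatives.

**Theorem 3.4 (Negative result).** Let $\varepsilon>0$, and let $k\le k^*$ be finite. For every activation, every deterministic schedule $0\le\eta_\tau\le d^{-1-\varepsilon}$ and every $n$,
$$\operatorname{TV}\big(\operatorname{law}(w_n),\mu\big)^2\le n\,d^{\,1-k+o(1)} .$$

The proofs are in Appendices A.2–A.4. When $n$ is polynomially smaller than $d^{k^*-1}$, no test can tell the trained weight from an untrained one, even if the test knows the data distribution. This covers every overlap and every evaluation metric at once.

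The usual small-step condition $n\eta^2d=O(1)$ is not needed, so the weight may wander across the sphere many times. Theorem 3.3 shows that the exponent cannot be improved for any distribution with $2\le k^*<\infty$.

### 3.3 Simplicity bias without planted directions

**Proposition 3.5.** Suppose all moments of $x_0$ of order less than $m$ agree with those of $\mathcal N(0,I_d)$, and
$$\mathbb E\big|\|x_0\|^2/d-1\big|^m\le Cd^{-m/2}.$$
Then $k^*\ge m/2$.

By Theorem 3.4, such data leave the weight uniform for $d^{m/2-1-o(1)}$ steps. The guaranteed delay grows with the order of the statistic, but more slowly than the $d^{m-1}$ of the spiked model. The bound is attained for $m=4$ (Appendix A.5).

### 3.4 Recovery at non-integer exponents

Theorem 3.3 concerns the start of learning. In the spiked model, recovery follows on the same time scale for suitable activations. We now prove this for the tree model, which has $d$ hidden directions.

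Put $\Psi(s)=-\mathbb E\,\ell(\sqrt s\,\xi)$ with $\xi\sim\mathcal N(0,1)$. We require a fixed activation with $\Psi''>0$ on $[0,2]$. An example is $\sigma(y)=\int_0^ye^{-u^2/2}du$, for which $\Psi$ is a sum of convex functions:
$$\Psi(s)=-\sqrt{1+s}+\frac{2}{\sqrt{1+s}}-\frac12\arcsin\frac{s}{1+s}.$$

**Theorem 3.6.** Consider the tree model with such an activation. Each statement holds with probability tending to one.

1. Let $0<\gamma<1/2$, $\varepsilon>0$ and $\eta=d^{-1-\gamma-\varepsilon}$. Within $d^{1+2\gamma+\varepsilon+o(1)}$ steps, SGD reaches a weight with $\max_i(w\cdot u_i)^2\ge1-1/\log d$.
2. Let $0<\gamma<1$. For any deterministic schedule $0\le\eta_\tau\le1/d$, we have $\max_i|w_\tau\cdot u_i|\le d^{-1/2}\log^2d$ for all $\tau\le d^{1+2\gamma}/\log^{12}d$.
3. If $q=0$, the conclusion of part 2 holds for all $\tau\le d^3/\log^{12}d$.

For $\gamma<1/2$, recovery therefore costs $d^{k^*-1}$ samples, up to arbitrarily small powers of $d$. Changing only the dependence between coefficients produces every sample exponent between 1 and 2. The proof (Appendices A.6–A.8) shows that the weight localises from coarse to fine, selecting one half of the tree, then one quarter, and so on.

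Part 3 shows that recovery can also come much later than the start of learning. With independent coefficients, the law of the weight can move after $d^2$ steps, but no feature is found before about $d^3$. Hence Theorem 3.3 cannot be strengthened to a recovery guarantee for all distributions.

## 4 Concluding perspectives

The time at which a single-unit denoiser starts to learn is set by how much random projections of the data differ from one another. The order of the first non-Gaussian cumulant bounds this time from below but does not determine it.

Our results concern one unit on the sphere. They are most informative for whitened data, since a strongly anisotropic covariance gives $k^*<2$. We have not proved an upper bound matching Theorem 3.6(2) for $\gamma\ge1/2$. A natural next question is whether higher-dimensional projections play the same role for wide networks.

## Appendix A. Details of the analysis and proofs

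### A.1 Notation and spherical harmonics

Write $\lambda=\log d$, $r=\|x\|^2/d$, $\hat x=x/\|x\|$ and $\theta=\eta d$. The norms $\|\cdot\|_p$, the inner product $\langle\cdot,\cdot\rangle$ and the standard deviation $\operatorname{sd}$ refer to $\mu$. The operators $\nabla$ and $\Delta_S$ are the spherical gradient and Laplacian. A quantity is *negligible* if it is smaller than every power of $1/d$.

Outside an event of exponentially small probability, $c\sqrt d\le\|x\|\le C_0\sqrt d$. The upper bound follows from a net argument and the lower bound from the Gaussian noise. In A.2–A.4 we let SGD skip samples with $\|x\|>C_0\sqrt d$, for a large constant $C_0$. Over polynomially many steps this has negligible effect.

We use three standard facts.

- Harmonics of degree $l$ have eigenvalue $l(l+d-2)$ under $-\Delta_S$.
- Polynomials of bounded degree satisfy $\|h\|_4\le C\|h\|_2$ (Beckner, 1992).
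- The Gegenbauer polynomials with $Q_l(1)=1$ satisfy Laplace's formula $Q_l(\cos\varphi)=\mathbb E(\cos\varphi+iU\sin\varphi)^l$. Here $U$ is a coordinate of a uniform point on the equator.

Taking absolute values in Laplace's formula gives
$$\sup_{l\ge1}|Q_l(\cos\varphi)|\le1-\tfrac14\sin^2\varphi,\qquad \sup_{l\ge m}|Q_l(u)|\le C_m\big(|u|^m+d^{-m/2}\big). \tag{2}$$

**Lemma A.1.** Let $H(w)=\mathbb E\,J(x,w\cdot x)$. The part of $H$ of harmonic degree at least $m$ has squared norm at most $C_md^{-m/2}\,\mathbb E\int|J(x,w\cdot x)|^2d\mu(w)$.

*Proof.* Expand $J(x,w\cdot x)=\sum_lj_l(x)Z_l(\hat x\cdot w)$, where $Z_l$ is the multiple of $Q_l$ with unit norm. Let $x'$ be an independent copy of $x$. By the Funk–Hecke formula, the squared norm equals
$$\sum_{l\ge m}\mathbb E\big[j_l(x)\overline{j_l(x')}\,Q_l(\hat x\cdot\hat x')\big].$$
Sub-Gaussianity gives $\mathbb E|\hat x\cdot\hat x'|^{2m}\le C_md^{-m}$. Now apply (2) and Cauchy–Schwarz. ∎

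### A.2 One step of SGD

Throughout A.2 and A.3 we assume $\mathcal V\le d^{-k+o(1)}$ and $\theta\le d^{-\varepsilon}$.

A *ridge average* is a finite sum of functions $\mathbb E[r^mG(w\cdot x)]$. Here $m\ge0$ is an integer, and $G$ and each of its derivatives are polynomially bounded, uniformly in $d$. Ridge averages are uniformly bounded.

**Lemma A.2.** Every ridge average satisfies $\operatorname{sd}(H)\le d^{-k/2+o(1)}$.

*Proof.* We use induction on $m$. For $m=0$ we have $H(w)=\int G\pi_w$. The range $|y|>\lambda$ contributes a negligible amount, and Cauchy–Schwarz on the rest gives the claim.

For the induction step we use
$$\Delta_S\,G(w\cdot x)=(dr-y^2)G''(y)-(d-1)yG'(y). \tag{3}$$
It shows that $\Delta_S/d$ preserves ridge averages. Hölder's inequality in the harmonic expansion then gives, for every fixed $j$,
$$\|\Delta_SH/d\|_2\le\operatorname{sd}(H)^{1-1/j}\,\|(\Delta_S/d)^jH\|_2^{1/j}\le C_j\operatorname{sd}(H)^{1-1/j}.$$
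So the claimed bound passes from $H$ to $\Delta_SH/d$. Choose $\tilde G$ with $\tilde G''=G$ and $\tilde G(0)=\tilde G'(0)=0$. By (3),
$$\mathbb E[r^{m+1}G]=\tfrac1d\Delta_S\mathbb E[r^m\tilde G]+\mathbb E\big[r^m\big(y^2G/d+(1-1/d)\,y\tilde G'\big)\big].$$
Both terms obey the bound. ∎

Let $\mathsf P_\eta$ be the Markov kernel of (1), and let $\rho_\eta$ be the density of $\mu\mathsf P_\eta$ with respect to $\mu$.

**Lemma A.3.** We have
$$\|\partial_\eta\rho_\eta-\Delta_S\mathcal L\|_2\le d^{1-\varepsilon-k/2+o(1)},\qquad\|\rho_\eta-1\|_2\le\eta\,d^{1-k/2+o(1)} .$$

*Proof.* Fix $x$ with $\|x\|\le C_0\sqrt d$. The map $T_x^\eta$ moves $w$ along the great circle through $\hat x$. It changes the angle $\vartheta$ between $w$ and $x$ to
$$\vartheta'=\vartheta-\arctan\big(\eta F(y)\|x\|\sin\vartheta\big).$$
Since $\sin\vartheta'=(1-\eta Fy)\sin\vartheta/N$, the map is a diffeomorphism with Jacobian
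$$\mathcal J=\Big(\frac{1-\theta Fy/d}{N}\Big)^{d-2}\Big(1+\theta\,\frac{F'(r-y^2/d)-Fy/d}{N^2}\Big).$$
The new projection is $y'=(y+\theta F(r-y^2/d))/N$.

For $|y|\le\|x\|$ we have $y'=y+O(\theta)$ and $\partial_yy'=1+O(\theta)$. All partial derivatives of $y'$ and $\log\mathcal J$ in $(y,\theta)$ are $O(1+|y|)$. The image of $\mu$ has density $\rho_{\eta,x}=1/\mathcal J$. Regarded as a function of $(y',\theta)$, it therefore satisfies
$$|\log\rho_{\eta,x}|\le C\theta(1+|y'|),\qquad|\partial_\theta^j\rho_{\eta,x}|\le C_je^{C_j|y'|}. \tag{4}$$
The last function is bounded in $L^2(\mu)$.

The Taylor coefficients of $\rho_{\eta,x}$ at $\theta=0$ are polynomials in $y'$, $r$, $1/d$ and the $F^{(i)}(y')$. Those of positive order have $\mu$-mean zero. By (3), the first is $\Delta_S\ell(w\cdot x)/d$. Averaging over $x$ gives, up to a negligible error,
$$\partial_\eta\rho_\eta=\Delta_S\mathcal L+d\sum_{j=1}^{j_0-1}\theta^jH_j+O_{L^2}(d\,\theta^{j_0}),$$
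where the $H_j$ are centred ridge averages. Choose $j_0$ with $\varepsilon(j_0-1)>k/2$ and apply Lemma A.2. Integrating in $\eta$ gives the second claim. ∎

Define $\mathcal E_\eta(f)=\int\big[\mathsf P_\eta f^2-(\mathsf P_\eta f)^2\big]d\mu$, the average conditional variance of $f$ after one step. The next lemma uses the noise of the forward process.

**Lemma A.4.** For every bounded $f$, we have $\mathcal E_\eta(f)\ge c\,\eta^2d\,\operatorname{Var}_\mu f$.

*Proof.* Split the noise into two independent halves. Thus $x=a+\zeta$, where $\zeta\sim\mathcal N(0,\Delta_tI/2)$ is independent of $a$. Let $\Pi_a$ be conditional expectation under $\mu$ given $a\cdot w$. Let $V_a(w)$ be the corresponding conditional variance of $f$. Define
$$\chi_a(w)=\mathbf 1\{c_1\sqrt d\le\|a\|\le C_1\sqrt d,\ |a\cdot w|\le C_1\},$$
with constants chosen so that $\mathbb E_a\chi_a(w)\ge0.9$ for every $w$.

*Step 1: mixing on level sets of $a\cdot w$.* Draw $w\sim\mu$. Obtain $x^*$ from $x$ by uniformly resampling the direction of its component orthogonal to $\operatorname{span}(a,w)$. Given $a$, $w$, the projection on this span and the norm, $x$ and $x^*$ are independent and identically distributed. With $w'=T_x^\eta w$ and $w^*=T^\eta_{x^*}w$, the law of total variance gives
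$$\mathcal E_\eta(f)\ge\tfrac12\mathbb E\big(f(w')-f(w^*)\big)^2 .$$

We have $a\cdot w'=a\cdot w^*$. Given $a$, the law of this pair is invariant under rotations fixing $a$. Conditionally on its level and its separation, it is thus a uniformly rotated pair on a sphere of dimension $d-2$. When $\chi_a(w')=1$, that sphere has radius $1-o(1)$, and the separation is $o(1)$. Expanding $f$ in harmonics on this sphere and using the first bound in (2), we obtain
$$\mathcal E_\eta(f)\ge c\,\mathbb E\big[\chi_a(w')V_a(w')\|w'-w^*\|^2\big].$$
For a sample that is not skipped, averaging over $x^*$ replaces $\|w'-w^*\|^2$ by
$$2\eta^2F(y)^2\operatorname{dist}\big(x,\operatorname{span}(a,w)\big)^2/N^2 .$$

For fixed $x$, change variables from $w$ to $w'$. This introduces the factor $\rho_{\eta,x}(w')$. Now fix $a,w'$ with $\chi_a(w')=1$. With probability at least $c$ over $\zeta$, three events hold together:

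- $w'\cdot x$ lies in the middle half of $I$;
- $\|x\|\le C_0\sqrt d$;
- the component $x_\perp$ of $x$ orthogonal to $a$ has norm at least $c\sqrt d$.

Then $|F(y)|\ge c$, and $\rho_{\eta,x}(w')\ge1/2$ by (4). Since $\|w-w'\|=O(\eta\sqrt d)$, we have $w\cdot\hat a=O(d^{-1/2})$ and hence $w\cdot x_\perp=O(1)$. The squared distance above is therefore at least $cd$. Consequently
$$\mathcal E_\eta(f)\ge c\,\eta^2d\,\mathcal D,\qquad\mathcal D=\mathbb E_a\int\chi_a\,(f-\Pi_af)^2d\mu .$$

*Step 2: joining two level sets.* Draw independent $w_1,w_2\sim\mu$ and independent copies $a_1,a_2$ of $a$. Let $E$ be the event that $\chi_{a_1}(w_1)=\chi_{a_2}(w_2)=1$ and $|\hat a_1\cdot\hat a_2|\le1/2$. Given any $w_1,w_2$, it has probability at least $1/2$.

On $E$, draw $w_3$ from $\mu$ conditioned on $a_j\cdot w_3=a_j\cdot w_j$ for $j=1,2$. The marginal and joint densities of $(a_1\cdot w,a_2\cdot w)$ are bounded above and below on $[-C_1,C_1]^2$. So, given $a_1,a_2$, the law of $w_3$ restricted to $E$ is at most $C\chi_{a_1}\chi_{a_2}\mu$.

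With $e_j=f-\Pi_{a_j}f$, we have
$$f(w_1)-f(w_2)=e_1(w_1)-e_1(w_3)+e_2(w_3)-e_2(w_2).$$
Squaring and integrating over $E$ gives $\operatorname{Var}_\mu f\le C\mathcal D$. ∎

### A.3 Proof of Theorem 3.4

Lemmas A.3 and A.4 give, for every bounded $g$,
$$|\mu\mathsf P_\eta g-\mu g|^2\le\|\rho_\eta-1\|_2^2\operatorname{Var}_\mu g\le\mathcal I\,\mathcal E_\eta(g),\qquad\mathcal I=d^{1-k+o(1)}. \tag{5}$$
The quantity $\mathcal I$ does not depend on $\eta$. We may assume $n\mathcal I\le1$.

Take $f_n$ with values in $[0,1]$. Set $f_\tau=\mathsf P_{\eta_\tau}f_{\tau+1}$ and $\Sigma=\sum_{\tau<n}\mathcal E_{\eta_\tau}(f_{\tau+1})$. Telescoping and (5) give
$$|\mathbb Ef_n(w_n)-\mu f_n|=|\mu f_0-\mu f_n|\le\sqrt{n\mathcal I\,\Sigma}.$$
For $g$ with values in $[0,1]$ we have $\mathcal E_\eta(g^2)\le4\mathcal E_\eta(g)$. A second use of (5) therefore yields
$$\Sigma=\mu f_n^2-\mu f_0^2+\sum_{\tau<n}\big(\mu\mathsf P_{\eta_\tau}f_{\tau+1}^2-\mu f_{\tau+1}^2\big)\le1+2\sqrt{n\mathcal I\,\Sigma}.$$
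Hence $\Sigma\le9$, and the total variation distance is at most $3\sqrt{n\mathcal I}$. ∎

### A.4 Proof of Theorem 3.3

Let $\varsigma=\operatorname{sd}(\mathcal L)=d^{-k^*/2+o(1)}$, $f=(\mu\mathcal L-\mathcal L)/\varsigma$ and $\delta=\eta d\varsigma$. Note that $\eta^2d=o(\delta)$.

Apply Lemma A.1, with large fixed $m$, to $\mathcal L$ and to $\Delta_S\mathcal L/d$. It gives a polynomial $\tilde f$ of bounded degree with $\|f-\tilde f\|_2=o(1)$. It also gives $\|\Delta_S\mathcal L\|_2\le Cd\varsigma$. By Lemma A.3, for $s\le\eta$,
$$\|\partial_s\rho_s\|_2\le Cd\varsigma,\qquad\|\rho_\eta-1-\eta\Delta_S\mathcal L\|_2=o(\delta). \tag{6}$$

*Step 1: the loss changes slowly.* We claim that, for $w\sim\mu$,
$$\mathbb E\big(\tilde f(T^\eta_xw)-\tilde f(w)\big)^2\le C\eta^2d,\qquad\|\mathsf P_\eta\tilde f-\tilde f\|_2\le C\delta. \tag{7}$$
Put $w^s=T_x^sw$. Its velocity $\dot w^s$ is the tangential component of $x$ at $w^s$, multiplied by a bounded scalar that depends only on $s$, $x$ and $w^s\cdot x$. Let $h$ be a polynomial of bounded degree with $\|h\|_2\le2$. By (4) and sub-Gaussianity,
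$$\mathbb E\big(\nabla h(w^s)\cdot\dot w^s\big)^2\le C\int\mathbb E\big[\rho_{s,x}(\nabla h\cdot x)^2\big]d\mu\le C\|\nabla h\|_2^2\le Cd .$$
This proves the first claim. It also lets us replace $h(w)$ by $h(w^s)$ in the identity
$$\langle h,\mathsf P_\eta\tilde f-\tilde f\rangle=\int_0^\eta\mathbb E\big[h(w)\nabla\tilde f(w^s)\cdot\dot w^s\big]ds,$$
at a cost $O(\eta^2d)$.

After this replacement the integrand is $\int h\,\nabla\tilde f\cdot W_s\,d\mu$, where $W_s$ is the average over $x$ of density times velocity. For each $x$, that product is the gradient of a function of $w\cdot x$. So $W_s$ is a gradient field, and the continuity equation gives $\operatorname{div}W_s=-\partial_s\rho_s$. Therefore
$$\|W_s\|_2\le\|\partial_s\rho_s\|_2/\sqrt{d-1}\le C\sqrt d\,\varsigma .$$
Since $\|h\|_4\|\nabla\tilde f\|_4\le C\sqrt d$, we get $|\langle h,\mathsf P_\eta\tilde f-\tilde f\rangle|\le C\delta$.

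It remains to see that such $h$ suffice. Expanding $\tilde f(T_x^\eta w)$ writes $\mathsf P_\eta\tilde f$ as a sum of polynomially many terms. Each is a monomial in $w$ of bounded degree times a function $\mathbb EJ(x,w\cdot x)$ with $|J|\le d^C$. By Lemma A.1, $\mathsf P_\eta\tilde f$ is within $\delta$ in $L^2$ of a polynomial of bounded degree. This proves (7).

*Step 2: the gains accumulate.* Let $n=\lfloor T/\delta\rfloor$ for a small constant $T$. Set $\tilde w_0=w_0$, and draw $\tilde w_{\tau+1}\sim\mu$ by maximal coupling with $T^\eta_{x^\tau}\tilde w_\tau$. By (6), the two sequences agree up to time $n$ with probability at least $1-CT$. On this event,
$$\tilde f(w_\tau)-\tilde f(w_0)=\sum_{j<\tau}\big[\tilde f(T^\eta_{x^j}\tilde w_j)-\tilde f(\tilde w_j)\big].$$
Split the sum into its drift and a martingale. By (7), its $L^2$ norm is at most $CT+o(1)$. Hence $g=\tanh f$ satisfies $\|\mathsf P_\eta^\tau g-g\|_2\le C\sqrt T$ for $\tau\le n$ and large $d$.

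Since $\operatorname{Var}_\mu f=1$ and $\|\tilde f\|_4\le C$, we have $\operatorname{Var}_\mu g\ge c$. Integration by parts and the Poincaré inequality give
$$\eta\langle\Delta_S\mathcal L,g\rangle=\eta\varsigma\int\operatorname{sech}^2(f)\,\|\nabla f\|^2d\mu\ge\eta\varsigma\|\nabla g\|_2^2\ge c\delta .$$
Using (6) again,
$$\mathbb Eg(w_n)-\mu g=\sum_{\tau<n}\langle\rho_\eta-1,\mathsf P_\eta^\tau g\rangle\ge n\delta\big(c-C\sqrt T-o(1)\big).$$
This is bounded below by a positive constant for small $T$. As $g$ is a bounded decreasing function of $\mathcal L$, the layer-cake formula provides the level $L_d$.

*Step 3: sensitive activations.* Let $\phi_a(w)=\mathbb Ee^{ia\,w\cdot x}$. Plancherel's theorem gives
$$\mathcal V=\frac1{2\pi}\int\operatorname{Var}_\mu\phi_a\,da. \tag{8}$$
The range $|a|>\lambda$ is negligible, because $|\phi_a|\le e^{-\Delta_ta^2/2}$. So for some $|a|\le\lambda$, either $h(y)=\cos ay$ or $h(y)=\sin ay$ has $\operatorname{sd}(\mathbb Eh(w\cdot x))\ge d^{-k^*/2-o(1)}$.

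Let $\Lambda'(y)=y+\sigma(y)$, and let $\bar h$ be the mean of $h$ under the density proportional to $e^{-\Lambda}$. Stein's equation $\Lambda'\psi-\psi'=h-\bar h$ has the solution
$$\psi(y)=\int_0^\infty e^{\Lambda(y)-\Lambda(y+u)}\big(h(y+u)-\bar h\big)du .$$
The same function is minus the corresponding integral over $u<0$. Differentiate the first formula for $y\ge0$ and the second for $y\le0$. This gives $(1+|y|)|\psi^{(j)}|\le C_j\lambda^j$ for all $j\ge0$.

Thus $\sigma_\pm=\sigma\pm e^{-\sqrt\lambda}\psi$ satisfy Assumption 2.2. Their functions $\ell$ differ by exactly $2e^{-\sqrt\lambda}(h-\bar h)$, so at least one of them is sensitive. ∎

### A.5 Proofs of Propositions 3.2 and 3.5

We bound $\mathcal V$ above using (8). We bound it below by applying Lemma A.2 to a moment $\mathbb E(w\cdot x)^j$.

*Spiked model.* Let $k$ be the order of the first non-Gaussian moment and $\alpha=w\cdot v$. Then $|\phi_a-e^{-a^2/2}|\le C|a\alpha|^k$. Also $\mathbb E(w\cdot x)^k$ is a constant plus a non-zero multiple of $\alpha^k$. Both $\mu(\alpha^{2k})$ and $\operatorname{Var}_\mu\alpha^k$ have order $d^{-k}$, so $k^*=k$.

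*Tree model.* Work in the basis $(u_i)$ and put $p_i=w_i^2$. Given the signs, $x$ is Gaussian with variances $s_i=1+e^{-2t}b\epsilon_i$. So $w\cdot x$ has conditional variance $S=\sum_ip_is_i$.

Identify each node with its set of leaves. If $A$ is the smallest node containing $i$ and $j$, then
$$K_{ij}:=\operatorname{Cov}(s_i,s_j)=\kappa|A|^{-\gamma},\qquad\kappa=e^{-4t}b^2 .$$
For a node $B$ with children $B^\pm$, let $\bar s_B$ be the average of $s_i$ over $B$. Define $Y_B=(\bar s_{B^+}-\bar s_{B^-})/2$ and $v_B=\mathbb EY_B^2$. The law of $s$ is invariant under automorphisms of the tree, so the $Y_B$ are orthogonal. For $0<\gamma<1$, summing $K_{ij}$ gives
$$v_B\asymp|B|^{-\gamma},\qquad|B|^\gamma v_B\to\kappa\frac{2\nu-1}{2(1-\nu)}\ \text{ as }|B|\to\infty,\qquad\nu:=2^{\gamma-1}. \tag{9}$$

Let $\bar s$ be the average over all leaves, and write $w=g/\|g\|$ with $g$ standard Gaussian. Then
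$$Z:=S-\bar s=\|g\|^{-2}\sum_i(g_i^2-1)(s_i-\bar s)$$
is $O(d^{-1/2})$ in every $L^p(\mu)$, uniformly in $s$. Expand $\phi_a=\mathbb Ee^{-a^2(\bar s+Z)/2}$ to second order in $Z$. The linear term vanishes by symmetry. Up to a constant and an $L^2$ error $\lambda^Cd^{-3/2}$, what remains is
$$\frac{a^4}{8d^2}\sum_{i,j}M^a_{ij}(g_i^2-1)(g_j^2-1),\qquad M^a_{ij}=\mathbb E\big[e^{-a^2\bar s/2}(s_i-\bar s)(s_j-\bar s)\big].$$
The double sum has variance of order $\|M^a\|_F^2$, and $0\preceq M^a\preceq M^0$. The non-zero eigenvalues of $M^0$ are the numbers $|B|v_B$.

For $\gamma<1/2$ this gives $\|M^0\|_F^2\asymp d^{2-2\gamma}$, so $k^*\ge2+2\gamma$. The same calculation shows that $\mathbb E(w\cdot x)^4=3\mathbb E\bar s^2+3\mathbb EZ^2$ has variance of order $d^{-2-2\gamma}$. Hence equality holds.

For $q=0$ we have $\|M^0\|_F^2\asymp d$, so $k^*\ge3$. The fourth moment is $3+3\kappa\sum_iw_i^4$, whose variance has order $d^{-3}$. ∎

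*Proof of Proposition 3.5.* Both hypotheses pass from $x_0$ to $x$. Fix $|a|\le\lambda$. By Lemma A.1, degrees at least $m$ contribute $O(d^{-m/2})$ to $\operatorname{Var}_\mu\phi_a$.

For $1\le l<m$, the component of degree $l$ is $\mathbb E[j_l(r)Z_l(\hat x\cdot w)]$, where
$$j_l(r)=\int e^{ia\sqrt{rd}\,w_1}Z_l(w_1)\,d\mu .$$
This coefficient is bounded by one and has derivatives $O(\lambda^C)$ on $[1/2,2]$. Let $\Pi$ consist of the terms of degree less than $(m-l)/2$ in the Taylor expansion of $r^{-l/2}j_l(r)$ at $r=1$.

The function $r^{l/2}\Pi(r)Z_l(\hat x\cdot w)$ is a polynomial in $x$ of degree less than $m$. Its mean is therefore its Gaussian mean, which is zero. The remainder satisfies
$$\mathbb E\big|j_l(r)-r^{l/2}\Pi(r)\big|^2\le\lambda^C\,\mathbb E\big[|r-1|^{m-l}+|r-1|^m\big]\le\lambda^Cd^{-(m-l)/2}.$$
Lemma A.1 supplies a further factor $d^{-l/2}$. Thus $\mathcal V\le\lambda^Cd^{-m/2}$. ∎

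For sharpness at $m=4$, give two halves of the Gaussian coordinates the variances $1+\epsilon/2$ and $1-\epsilon/2$, with one uniform sign $\epsilon$. The hypotheses hold, and $\mathbb E(w\cdot x)^4$ has variance of order $d^{-2}$.

### A.6 Proof of Theorem 3.6, parts 2 and 3

Up to a constant, $-\mathcal L$ equals $\Phi=\mathbb E\Psi(S)-\Psi(1)$. By strong convexity, $\Phi\asymp\operatorname{Var}S=p^\top Kp$. Put
$$f_i=\mathbb E[\Psi'(S)(s_i-1)],\qquad\bar f=\sum_ip_if_i .$$
Then $(\nabla\Phi)_i=2w_i(f_i-\bar f)$.

Let $\chi=\sum_jK_{ij}$. It has order $d^{1-\gamma}$ when $\gamma<1$, and order one when $q=0$. It suffices to treat a horizon $n\asymp d^3/(\chi^2\lambda^{12})$.

Stop SGD when some $\sqrt d\,|w_j|$ exceeds $\lambda^2$. Since $f_i=\Psi''(1)(Kp)_i+O(p^\top Kp)$, before this time we have $|f_i-\bar f|\le C\chi\lambda^4/d$. The increment $u'-u$ of $u=\sqrt d\,w_i$ satisfies
$$\mathbb E(u'-u)=2\eta(f_i-\bar f)u-u\,\mathbb E(1-1/N)+O(\eta^2d),\qquad\mathbb E\big[(u'-u)^2e^{|u'-u|}\big]\le C\eta^2d .$$
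Moreover $\mathbb E(1-1/N)\ge c\eta^2d$, and $C\cosh u-cu\sinh u$ is bounded above. Taylor's formula gives
$$\begin{aligned}\mathbb E\cosh u'&\le\big(1+C\eta\chi\lambda^6/d-2\eta^2d\big)\cosh u+C\eta^2d\\&\le\big(1+C/n-\eta^2d\big)\cosh u+C\eta^2d .\end{aligned}$$
By induction, the mean of $\cosh u$ on paths not previously stopped stays bounded for $n$ steps, whatever the schedule. A union bound gives a stopping probability at most $Cnd\,e^{-\lambda^2}=o(1)$. ∎

### A.7 Proof of Theorem 3.6, part 1: descending the tree

Let $\omega=\gamma/10$ and $n_1=\lambda^2d^\gamma/\eta$. We first prove that, with high probability, $\operatorname{Var}S$ reaches $d^{-\gamma\omega}$ before time $n_1$.

**Step 1: the dynamics at one node.** Define
$$p_B=\sum_{i\in B}p_i,\qquad b_B=\tfrac12\log\frac{p_{B^+}}{p_{B^-}},\qquad a_B=\tanh b_B,$$
$$X_B=\sum_{i\in B}\frac{p_is_i}{p_B}-\bar s_B,\qquad R_B=\mathbb EX_{B^+}^2+\mathbb EX_{B^-}^2 .$$
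The Haar expansion reads
$$p_BX_B=\sum_{D\subseteq B}p_Da_DY_D. \tag{10}$$

We need two properties of the signs. First, $\bar s_B-1$ is sub-Gaussian with variance proxy $C|B|^{-\gamma}$. To see this, reveal the generations below $B$ in turn. Generation $j$ contributes a martingale increment with proxy $C|B|^{-\gamma}(2q^2)^{-j}$, and $2q^2>1$.

Second, if $\sum_{i\in B}c_i=0$, then $\sum_{i\in B}c_is_i$ is orthogonal to every function of $\bar s_B$ and $(s_j)_{j\notin B}$. This follows by averaging over automorphisms of the subtree $B$. We refer to it as *symmetry*.

Write $S=S^0+p_Ba_BY_B+p_{B^+}X_{B^+}+p_{B^-}X_{B^-}$, where $S^0=S-p_BX_B$. For smooth $G$, Taylor's formula and symmetry give
$$\mathbb E[G(S)Y_B]=p_Ba_B\,\mathbb E[G'(\tilde S)Y_B^2]+O(p_BR_B),\qquad\mathbb E[G(S)X_{B^\pm}]=O(p_BR_B). \tag{11}$$
Here $\tilde S$ lies between $S^0$ and $S^0+p_Ba_BY_B$. For $G=\Psi'$, put $c_B=\mathbb E[\Psi''(\tilde S)Y_B^2]/v_B$. Then $c_B\asymp1$. Since $\mathbb EY_B^4\le Cv_B^2$, we also have $c_B=\Psi''(1)+o(1)$ whenever $\operatorname{Var}S=o(1)$.

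Suppose $p_{B^\pm}\ge d^{-o(1)}|B|/d$, and let $\zeta$ denote a quantity of size $\eta^2d^{1+o(1)}$. Up to a factor common to all nodes, one step multiplies $p_A$ by
$$1+2\eta\hat F\,\frac{w_A\cdot x_A}{p_A}+\eta^2\hat F^2\frac{\|x_A\|^2}{p_A},\qquad\hat F=\frac{F}{1-\eta Fy},$$
where subscripts denote restriction to $A$. For $A=B^\pm$, outside an event of negligible probability, the logarithm of this factor is
$$2\eta F\,\frac{w_A\cdot x_A}{p_A}+\eta^2F^2\frac{|A|\bar s_A}{p_A}+O(\zeta|B|^{-1/2}).$$
By Stein's lemma, the first term has mean $4\eta\,\mathbb E[\Psi'(S)(\bar s_A+X_A)]$. Subtract the expressions for the two children. Applying (11) with $G=\Psi'$ and with $G(s)=\mathbb EF(\sqrt s\,\xi)^2$, we find
$$b_B(\tau+1)=(1+g_B)b_B+O(\eta p_BR_B)+O(\zeta)\big(|b_B|+R_B+|B|^{-1/2}\big)+\xi_B. \tag{12}$$
Here $g_B=4\eta p_Bc_Bv_Ba_B/b_B\ge0$. The term $\xi_B$ is a sub-Gaussian martingale increment with proxy $\zeta/|B|$. Define
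$$\Gamma_B(\tau)=\prod_{j<\tau}(1+g_B(j)),\qquad\Theta_B(\tau)=\eta\sum_{j<\tau}p_B(j),\qquad U_B=4\Psi''(1)v_B\Theta_B .$$

**Step 2: the induction hypotheses.** Let $B_0$ be the root, and let $B_{j+1}$ be the child of $B_j$ with larger initial mass. The *current node* is the first $B_j$ for which $|b_{B_j}|$ has not yet reached $\sqrt\lambda$. When the current node advances to $B_{j+1}$, the sibling of $B_{j+1}$ is *discarded*.

Let $M\asymp\lambda^7$ be a power of two. A node is *live* if it lies in the current node and has size at least $M$.

Initially, the ratios $p_{B^+}/p_B$ are independent $\mathrm{Beta}(|B|/4,|B|/4)$ variables. With high probability, all nodes of size at least $M$ satisfy $|b_B(0)|\le\lambda|B|^{-1/2}$. Those on the path $(B_j)$ also satisfy $|b_B(0)|\ge\lambda^{-2}|B|^{-1/2}$.

Put $\beta=e^{-\sqrt\lambda}$. Stop when $\operatorname{Var}S\ge d^{-\gamma\omega}$, when $\tau\ge n_1$, or when one of the following fails.

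- **(H1)** Every live node satisfies $|b_B/\Gamma_B-b_B(0)|\le\lambda^{-3}|B|^{-1/2}$.
- **(H2)** Every leaf $i$ of a discarded node $A$ satisfies $p_i\le\beta/|A|$.

**Step 3: consequences before stopping.** Let $B$ be the current node. By (H2), $p_B\ge1-C\lambda\beta$. Since $\operatorname{Var}S\ge\kappa p_B^2|B|^{-\gamma}$, we have $|B|\ge cd^\omega$.

By (H1), $b_B=(1+o(1))\Gamma_Bb_B(0)$ at all past times. Hence $\log\Gamma_B\le\frac12\log|B|+O(\log\lambda)$.

During steps with $|b_B|>1/\lambda$, the quantity $\log\Gamma_B$ stays in an interval of length $O(\log\lambda)$, and $a_B/b_B\ge c/\sqrt\lambda$. These steps contribute $o(\lambda)$ to $U_B$. During all other steps, $a_B/b_B=1+o(1)$ and each child carries a fraction $\frac12+o(1)$ of $p_B$. With (9), this gives
$$U_B=\log\Gamma_B+o(\lambda),\qquad U_{B^\pm}=\nu U_B+o(\lambda). \tag{13}$$

We claim that every live $D\subsetneq B$ has had $|b_D|\le\lambda^{-2}$ at all past times. Proceed downwards from the child $A$ of $B$ that contains $D$. The claim for the intermediate nodes gives $p_D=(1+o(1))p_A|D|/|A|$ at all past times. Call $D$ *large* if $|D|\ge d^{\omega/4}$, and *small* otherwise.

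- If $D$ is large and lies $l$ levels below $B$, then $U_D=\nu^lU_B+o(\lambda)$. Treating $l\le\sqrt\lambda$ and $l>\sqrt\lambda$ separately gives $\log\Gamma_D\le U_D+o(\lambda)\le\frac\nu2\log|D|+o(\lambda)$.
- If $D$ is small, then $\Theta_D\le C\lambda|D||B|^{\gamma-1}\le d^{-\omega/4+o(1)}$, so $\Gamma_D\le2$.

In both cases (H1) yields $|b_D|\le2\lambda|D|^{-1/2}\Gamma_D\le\lambda^{-2}$, as claimed.

It follows that $\|p\|_\infty\le CM/|B|$. The mass condition for (12) also holds at every live node. One step changes each live $b_D$ by at most $d^{-c}$, so these estimates extend to the step at which the current node advances.

For large live $D$ we now have $\log\Gamma_D=U_D+o(\lambda)$. Every live $D$ satisfies $\Gamma_D\le|D|^{1/2}d^{o(1)}$. A live node $D'$ lying $l$ levels below $D$ satisfies $\Gamma_{D'}\le d^{o(1)}\Gamma_D^{\nu^l}$.

By (10), the live nodes at that level contribute at most $d^{o(1)}|D|^{-1}v_D2^{l\gamma}\Gamma_D^{2\nu^l}$ to $R_D$. Nodes of size below $M$ contribute $O(M/|D|)$ in total. Splitting again at $l=\sqrt\lambda$ gives $R_D\le d^{o(1)}|D|^{-1}(1+v_D\Gamma_D^{2\nu})$. Therefore
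$$R_D/\Gamma_D\le d^{o(1)}|D|^{-1}\big(1+|D|^{\nu-1/2-\gamma}\big)\le d^{o(1)}|D|^{-1/2}. \tag{14}$$

**Step 4: (H1) does not fail.** Divide (12) by $\Gamma_D(\tau+1)$ and sum over time. Since $n_1\zeta=d^{-\varepsilon+o(1)}$, the terms with prefactor $\zeta$ total at most $d^{-c}|D|^{-1/2}$. Azuma's inequality gives the same bound for the martingale, except with negligible probability.

The remaining error is at most $\Theta_D\max_\tau(R_D/\Gamma_D)$. For small $D$ this is at most $d^{-c}|D|^{-1/2}$. For large $D$ we use $\Theta_D\le C\lambda|D|^\gamma$ and (14) to bound it by
$$d^{o(1)}|D|^{-1/2}\big(|D|^{\gamma-1/2}+|D|^{\nu-1}\big)\le d^{-c}|D|^{-1/2}.$$
The last inequality uses $\gamma<1/2$. All the errors are smaller than (H1) allows.

**Step 5: (H2) does not fail.** When $A$ is discarded, $p_A\le\beta^2$, so its leaves satisfy $p_i\le CM\beta^2/|A|=o(\beta/|A|)$. We show that $f_i\le\bar f$ from then on.

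Let $B=B_l$ be the current node, and put $v=|B|^{-\gamma}$ and $\varphi(D)=\mathbb E[\Psi'(S)(\bar s_D-1)]$. Summing $K_{ij}p_j$ level by level gives
$$\operatorname{Var}S\le C\|p\|_\infty^\gamma. \tag{15}$$
Hence $\operatorname{Var}S\le CMv$. If $D$ is $B$ or a discarded node, Taylor's formula and the sub-Gaussian bound give
$$\varphi(D)=\Psi''(1)\operatorname{Cov}(S,\bar s_D)+o(v)=O(Mv).$$
Label the path child of each $B_j$ by $+$. If $A$ is the sibling of $B_{j+1}$, then
$$\bar s_B-\bar s_A=2Y_{B_j}+\sum_{j<j'<l}Y_{B_{j'}} .$$
We have $\operatorname{Cov}(S,Y_D)=p_Da_Dv_D$, and (H2) gives $p_Da_D=1-o(1)$ at these path nodes. Thus $\varphi(B)-\varphi(A)\ge cv$.

For $D\subseteq A$, (10) and (H2) give $\mathbb E(p_DX_D)^2\le C\beta^2|D|^{2-\gamma}/|A|^2$. By symmetry and Cauchy–Schwarz, $|\mathbb E\Psi'(S)Y_D|\le C\beta|D|^{1-\gamma}/|A|$. Summing over the ancestors of $i$ within $A$ yields $f_i=\varphi(A)+o(v)$.

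Finally, symmetry and convexity give $\mathbb E[\Psi'(S)X_B]\ge0$. So $\bar f\ge\varphi(B)-C\lambda\beta Mv\ge f_i$.

The first-order drift of $p_i$ is therefore non-positive, and normalisation can only decrease $p_i$. Except with negligible probability, the martingale and second-order terms add at most
$$C\lambda\sqrt{n_1\eta^2\beta/|A|}+C\lambda^2n_1\eta^2=o(\beta/|A|).$$
This preserves (H2).

By (13), node $B_j$ is current for at most $C\lambda|B_j|^\gamma/\eta$ steps. These durations sum to less than $n_1$. So, with high probability, the process stops because $\operatorname{Var}S\ge d^{-\gamma\omega}$.

### A.8 Proof of Theorem 3.6, part 1: reaching a leaf

We adapt the localisation and coupling argument of Jin et al. (2021), with the forward noise in place of an added perturbation. We start with $\Phi\ge2c_0d^{-\gamma\omega}$ for some $c_0>0$. Define
$$\Omega=\{\Phi\ge c_0d^{-\gamma\omega},\ \|p\|_\infty\le1-1/\lambda\},\qquad h=d^{-\omega}/\lambda .$$

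**Unstable directions.** On $\Omega$, (15) shows that the largest mass $p_i$ is at least $cd^{-\omega}$. Put $\psi_j=K_{ij}-(Kp)_i$ and $V=\sum_jp_j\psi_j^2$. Since $K_{ii}-K_{ij}\ge c$ for $j\ne i$, we have $V\ge cp_i(1-p_i)\ge ch$.

The vector $e_j=w_j\psi_j/\sqrt V$ is a unit tangent vector. The variable $Z_e=\sum_jw_je_js_j$ has covariance $\sqrt V$ with $s_i$, so $\mathbb EZ_e^2\ge cV$. Therefore
$$\nabla^2\Phi[e,e]=4\mathbb E[\Psi''(S)Z_e^2]+2\sum_j(f_j-\bar f)e_j^2\ge cV-C\|\nabla\Phi\|/\sqrt V .$$
If $\|\nabla\Phi\|\le h^2$, the Hessian has an eigenvalue at least $ch$.

**Progress in one window.** The first three derivatives of $\Phi$ have bounded operator norms. One step has mean $\eta\nabla\Phi+O(\eta^2d)$ and second moment $O(\eta^2d)$. Hence
$$\mathbb E[\Phi(w_{\tau+1})\mid w_\tau]\ge\Phi(w_\tau)+\eta\|\nabla\Phi(w_\tau)\|^2-C\eta^2d. \tag{16}$$
Let $T=\lambda^2/h$, $R=h/\lambda^3$ and $n_2=\lceil T/\eta\rceil$. Since $\eta d\le d^{-10\omega}$, we have $\eta dT=o(R^6)$. We claim that from any $w_0\in\Omega$,
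$$\mathcal G:=\eta\,\mathbb E\sum_{\tau<n_2}\|\nabla\Phi(w_\tau)\|^2\ge R^6 .$$

Suppose not. Doob's inequality gives
$$\mathbb E\max_{\tau\le n_2}\|w_\tau-w_0\|^2\le C(T\mathcal G+\eta dT)=O(R^5).$$
With probability $1-o(1)$, the path then stays within $R^2/\lambda$ of $w_0$. If $\|\nabla\Phi(w_0)\|>R^2$, this forces $\mathcal G\ge cTR^4>R^6$, a contradiction.

Otherwise the Hessian $H$ at $w_0$ has top eigenvalue $\alpha\ge ch$, with a unit tangent eigenvector $e$. Extend $H$ by zero in the normal direction. Run a second copy of SGD on the same samples, except that the first noise vector $z$ is reflected along $e$. Both copies have the same law. Let $\delta_\tau$ be their difference. With probability at least $c$, we have $|e\cdot\delta_1|\ge\|\delta_1\|/2\ge c\eta$.

While both copies are within $R$ of $w_0$, (1) gives
$$\delta_{\tau+1}=(I+\eta H)\delta_\tau+O\big((\eta R+\eta^2d)\|\delta_\tau\|\big)+\xi_\tau,$$
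where $\xi_\tau$ is conditionally centred with second moment $O(\eta^2d\|\delta_\tau\|^2)$.

Let $D_\tau=(1+\eta\alpha)^{1-\tau}\delta_\tau$, stopped when either copy leaves that ball. Condition on the first step. Because $RT+\eta dT=o(1)$, we get $\mathbb E\|D_\tau\|^2\le2\|\delta_1\|^2$ for $\tau\le n_2$. It follows that $\mathbb E|e\cdot(D_{n_2}-D_1)|=o(\|\delta_1\|)$.

With probability bounded away from zero, neither copy leaves the ball and $\|\delta_{n_2}\|\ge c\eta\,e^{c\lambda^2}>2$. This is impossible on the sphere, which proves the claim.

**Conclusion.** By (16), each window starting in $\Omega$ raises the mean of $\Phi$ by at least $R^6/2$. Since $\Phi$ is bounded, with probability $1-o(1)$ one of the first $\lambda R^{-6}$ windows starts outside $\Omega$. These windows take $d^{7\omega+o(1)}/\eta\le n_1$ steps.

By (16) and Doob's inequality, with high probability $\Phi$ stays above its starting value minus $d^{-3\omega/2+o(1)}$ throughout this period. This loss is $o(d^{-\gamma\omega})$. The weight therefore leaves $\Omega$ with $\|p\|_\infty>1-1/\lambda$. The total number of steps is at most $2n_1=d^{1+2\gamma+\varepsilon+o(1)}$. ∎
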